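# LSE Precoders over Frequency-Selective Massive MIMO Channels: When Flat Fading Gives the Fundamental Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedaghat, Bereyhi and Müller predicted from an eigenvalue argument that Least Square Error (LSE) precoders have the same large-system performance over frequency-selective channels as over flat fading. We examine this prediction for Rayleigh fading that is iid across antennas and users, Gaussian data, and a compact set of admissible time samples. For a fixed number of subcarriers with arbitrary correlation, we prove that frequency selectivity never increases the optimal asymptotic cost. The cost equals its flat-fading value in three cases:

- constant-modulus sets, including $M$-PSK and the constant envelope, with any power delay profile of independent sample-spaced taps;
- convex sets, with any subcarrier correlation;
- arbitrary compact sets, with independent subcarriers.

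For a fixed delay profile, the first two results hold uniformly in the block length. In general, however, the prediction is false. With on–off antennas and suitable parameters, multipath reduces the optimal cost by an arbitrarily large factor while leaving the limiting eigenvalue distribution unchanged. No replica assumption is used.

## I. Introduction

Efficient amplifiers and coarse converters confine the samples sent by a massive MIMO base station to a set $\mathbb X$, such as a disc, a circle or a few phases. The LSE precoder of Sedaghat, Bereyhi and Müller [1] minimizes the distortion at the users, plus a power penalty, over all admissible signals. Its cost is the benchmark for every algorithm that obeys the same constraint.

Large-system analyses of such precoders are carried out for flat fading, by the replica method [1], [2] or, for convex relaxations, by message passing [3]. Wideband channels pose a different problem. The constraint acts on time samples, whereas the channel separates only in frequency, so a whole block must be optimized jointly. Mohammed and Larsson [4] and Jacobsson *et al.* [5] designed algorithms for this problem and evaluated them numerically.

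In [1, Appendix F] it is argued that the wideband optimum equals the flat one, because the two channel matrices have the same eigenvalue distribution. The replica calculation depends only on eigenvalues because it presupposes unitarily invariant eigenvectors, and a convolution does not have these. Rigorous equivalences between convolutional and iid matrices are known for ridge regression [6] and for the iterates of approximate message passing [7]. They do not concern the global optimum of a nonconvex problem. The recent results on perceptrons and invariant spin glasses [8], [9] assume iid or rotationally invariant disorder. To our knowledge, the prediction was open even for QPSK with two taps.

### Contributions and Organization

We show that the quantity to examine is the variation of the transmit power over time. In the Rayleigh model of Section II, frequency selectivity never hurts (Theorem 1). With independent sample-spaced taps, it cannot help a signal whose power envelope is constant after filtering by the delay profile (Theorem 2). We deduce the prediction of [1], for every fixed delay profile, in the three cases evaluated there: peak power limitation, constant envelope and $M$-PSK (Theorem 3). Bursty signals escape the converse, and their gain can be arbitrarily large (Theorem 4). We compare the optima directly and do not evaluate them.

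The converse splits the array into groups and lets each user hear each group through a single tap. The taps are assigned so that all delays can be removed by resetting clocks. Two comparison principles then relate the resulting flat channel to the original one and to the iid one.

These principles draw on earlier ideas. Comparing a system with its parts is due to Guerra and Toninelli [10]. Symmetry of the order parameter was proved for Gaussian vector spin glasses by Bates and Sohn [11] and by Issa [12], building on Panchenko's synchronization [13]. We use the Parisi diffusion of Auffinger and Chen [14] in the full dimension, with a covariance bound of the kind used in stochastic localization [15]. Ho [16] uses the same two tools to equate the overlaps of different blocks, for Hamiltonians that are linear in the disorder. The LSE cost is quadratic in the channel, and we obtain concentration and symmetry by different arguments.

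Section II gives the model, and Section III proves the two general bounds. Section IV treats particular constraints, and Section V concludes. The technical proofs are in the appendices.

### Notation

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $a\cdot a'=\Re\,\mathrm{Tr}(a^\dagger a')$ is the corresponding real inner product. The entrywise product is $\circ$. Inequalities between Hermitian matrices refer to the semidefinite order. Time indices are taken modulo $L$, and $T$ is the cyclic delay by one sample on $\mathbb C^L$. A minimum over the empty set is $+\infty$.

## II. System Model and Problem Formulation

A base station with $N$ antennas and perfect channel knowledge serves $K$ users, where $N/K\to\alpha\in(0,\infty)$. Fix a nonempty compact set $\mathbb X\subset\mathbb C$ and $\gamma,\lambda\ge0$. A block $x$ consists of $x[0],\dots,x[L-1]\in\mathbb X^N$ and is sent with a cyclic prefix. Let $\hat x[j]$ be its unitary discrete Fourier transform (DFT).

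Subcarrier $j$ has a $K\times N$ channel matrix $H_j$. The vectors $(H_0[k,i],\dots,H_{L-1}[k,i])$ are iid $\mathcal{CN}(0,\Sigma/N)$ over the pairs $(k,i)$, where the correlation matrix $\Sigma$ has unit diagonal. Each $H_j$ thus has iid $\mathcal{CN}(0,1/N)$ entries, and the limiting eigenvalue distribution does not depend on $\Sigma$. With independent data $u[j]\sim\mathcal{CN}(0,I_K)$, the optimal cost is

$$
\tilde D_N(\Sigma)=\frac1{KL}\,\mathbb E\min_x\Big\{\sum_j\|H_j\hat x[j]-\sqrt\gamma\,u[j]\|^2+\lambda\|x\|^2\Big\}. \tag{1}
$$

The *distortion* is the contribution of the first term at a minimizer. The case $L=1$ is the flat problem of [1], whose cost we denote by $\tilde D_N^{\rm flat}$.

The main example is the *tap model*. Its power delay profile $p=(p_0,\dots,p_\nu)$ is a probability vector with $\nu<L$, and its taps $G_l$ are independent matrices with iid $\mathcal{CN}(0,p_l/N)$ entries. By Parseval's identity, (1) becomes

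$$
\tilde D_{N,L}(p)=\frac1{KL}\,\mathbb E\min_x\Big\{\sum_t\Big\|\sum_lG_l\,x[t-l]-\sqrt\gamma\,u[t]\Big\|^2+\lambda\|x\|^2\Big\}. \tag{2}
$$

The uniform profile with $\nu=L-1$ gives independent subcarriers, that is, $\Sigma=I$. We define the power envelope of a block and its filtered version by

$$
P_t=\frac{\|x[t]\|^2}{N},\qquad (p*P)_t=\sum_lp_lP_{t-l}.
$$

## III. Large-system Analysis of Wideband LSE Precoders

**Theorem 1.** *The limit $\tilde D=\lim_N\tilde D_N^{\rm flat}$ exists. For every fixed $L$ and $\Sigma$,*

$$
\limsup_N\tilde D_N(\Sigma)\le\tilde D .
$$

*For every fixed profile $p$, moreover, $\limsup_N\sup_{L>\nu}\tilde D_{N,L}(p)\le\tilde D$.*

**Theorem 2.** *Fix $L$, $p$ and $\delta>0$. Let $\tilde D^{\delta}_{N,L}(p)$ be the value of (2) when the minimum is restricted to blocks with*

$$
\max_t\,(p*P)_t-\min_t\,(p*P)_t\le\delta. \tag{3}
$$

*Then $\liminf_N\tilde D^\delta_{N,L}(p)\ge\tilde D-C_0\delta^{1/3}$, where $C_0$ does not depend on $\delta$.*

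### A. Two Comparison Principles

All channels in the proofs fit one framework. A configuration $x=(x_1,\dots,x_n)$ has rows $x_i\in\mathbb C^d$. Its overlap with $x'$ and its self-overlap are

$$
R(x,x')=\frac1n\sum_ix_i\,x_i'^{\dagger},\qquad S(x)=R(x,x).
$$

A *type* is a map $\Lambda(R)=\sum_mB_mRB_m^\dagger$ with finitely many $d'\times d$ matrices $B_m$. A user of this type has received signal and loss

$$
Y(x)=\sum_mB_m\sum_ih_{m,i}\,x_i,\qquad \ell(x)=\|Y(x)-\sqrt\gamma\,u\|^2,
$$

where the $h_{m,i}\sim\mathcal{CN}(0,1/n)$ and $u\sim\mathcal{CN}(0,I_{d'})$ are independent. Since $\mathbb E\,Y(x)Y(x')^\dagger=\Lambda(R(x,x'))$, the type determines the law of the function $\ell$.

For $K$ independent users, whose types may be random, and a compact set $\Omega$, put

$$
\mathcal C(x)=\sum_{k\le K}\ell_k(x)+\lambda\|x\|^2,\qquad \mathsf M(\Omega;\Lambda)=\mathbb E\min_{x\in\Omega}\mathcal C(x).
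$$

Let $b$ be a fixed bound on $d$, $d'$, $\gamma$, $\lambda$, $K/n$, $\|x_i\|^2$, and the number and norms of the $B_m$. Constants $C_0$ depend only on $b$ and may change from line to line.

**Lemma 1.**

*(a) Adding one user changes $\mathsf M$ by at most $C_0$, and $\mathrm{Var}(\min_\Omega\mathcal C)\le C_0n$.*

*(b) If every point of $\Omega$ is within $\delta\sqrt n$ of $\Omega'$, then $\mathsf M(\Omega')\le\mathsf M(\Omega)+C_0\delta n$.*

*(c) If the minima over $\Omega$ and $\Omega'$ coincide with probability bounded away from zero, then $\mathsf M(\Omega')=\mathsf M(\Omega)+O(\sqrt n)$.*

**Proof.** Adding user $k$ raises the minimum by at most $\ell_k(v)$, where $v$ is a minimizer without that user. As $\mathbb E\,\ell_k(v)^2\le C_0$, the Efron–Stein inequality gives (a). Chebyshev's inequality then gives (c). Part (b) holds because the operator norm of a $K\times n$ iid $\mathcal{CN}(0,1/n)$ matrix has second moment at most $C_0$. ∎

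By Lemma 1, we may change $K$ by $o(n)$, or add or delete a bounded number of rows, at a cost of $o(n)$. We do so whenever a divisibility condition is needed.

The first principle says that averaging the types does not hurt, provided that it preserves the received covariance.

**Lemma 2.** *Let the users' types be iid copies of a finitely-valued random type $\Lambda$, and let $\bar\Lambda=\mathbb E\Lambda$. Let $\Omega\subset(\mathbb X^d)^n$ be closed and invariant under permutations of the rows. Fix $\delta>0$, and suppose that $\|\Lambda(S(x))-\bar\Lambda(S(x))\|\le\delta$ for all $x\in\Omega$ and all values of $\Lambda$. Then*

$$
\mathsf M(\Omega;\bar\Lambda)\le\mathsf M(\Omega;\Lambda)+C_0\delta^{1/3}n+o(n).
$$

**Proof.** See Appendix A.

The second principle says that averaging over a symmetry does not help. Let $\Gamma$ be a group of $d\times d$ permutation matrices. Write $R^g=gRg^\dagger$, and let $\Pi R=|\Gamma|^{-1}\sum_gR^g$ be the orthogonal projection onto the invariant matrices. For a fixed type $\Lambda$, put $\Lambda^g(R)=\Lambda(R^g)$. In $\mathsf M(\,\cdot\,;\Lambda^g)$, each user draws its own $g$ independently and uniformly.

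**Lemma 3.** *Suppose that $K/n$ converges. For every compact set $\mathcal S$ of invariant matrices and every $\delta>0$,*

$$
\mathsf M\big(\{x:\mathrm{dist}(S(x),\mathcal S)\le\delta\};\Lambda^g\big)\le\mathsf M\big(\{x:\Pi S(x)\in\mathcal S\};\Lambda\Pi\big)+o(n),
$$

*where $x$ ranges over $(\mathbb X^d)^n$. Moreover, $\mathsf M((\mathbb X^d)^n;\Lambda)/n$ converges.*

**Proof.** See Appendix B.

### B. Proof of Theorem 1

The existence of $\tilde D$ is the last assertion of Lemma 3 with $d=1$.

Take $n=N$ and $d=L$, with one row per antenna, and let $\Gamma$ be generated by $T$. If $W$ is the unitary DFT matrix, a user in (1) has type

$$
\Lambda_\Sigma(R)=W^\dagger\big(\Sigma\circ(WRW^\dagger)\big)W .
$$

The invariant matrices are the circulant ones, so $\Lambda_\Sigma\Pi=\Pi=\Lambda_I$. Also $\Lambda_\Sigma^g(R)=g\Lambda_\Sigma(R)g^\dagger$. Since the data are isotropic, the types $\Lambda_\Sigma^g$ and $\Lambda_\Sigma$ give the same law of $\ell$. Lemma 3, with $\mathcal S$ large enough to impose no constraint, therefore yields

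$$
\tilde D_N(\Sigma)\le\tilde D_N(I)+o(1). \tag{4}
$$

In the other direction, apply Lemma 2 to the random type $\Lambda_\Sigma^g$ and the set $\Omega_\delta=\{x:\|S(x)-\Pi S(x)\|\le\delta\}$. For every $\Sigma$, this gives

$$
\tilde D_N(I)\le\frac{\mathsf M(\Omega_\delta;\Lambda_\Sigma)}{KL}+C_0\delta^{1/3}+o(1). \tag{5}
$$

Now take the all-ones matrix for $\Sigma$. The problem then consists of $L$ flat problems with a common channel and independent data. Their minimizers extend to an infinite exchangeable sequence $v[0],v[1],\dots$

Colour each pair $s<t$ by the cell of a grid of mesh $\eta$ that contains

$$
\big(\|v[s]\|^2,\ \|v[t]\|^2,\ v[s]^\dagger v[t]\big)/N .
$$

Fix $k\ge\max(L,1/\eta)$. By Ramsey's theorem, an initial segment whose length is independent of $N$ contains a monochromatic set of size $2k$. Let $z$ be one of its normalized inner products. Let $w$ and $w'$ be the averages of its first $k$ and last $k$ vectors.

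Then $w^\dagger w'/N=z+O(\eta)$, while $\|w\|^2/N$ and $\|w'\|^2/N$ both equal $\Re z+O(\eta)$. The Cauchy–Schwarz inequality gives $\Im z=O(\sqrt\eta)$. Hence, for small $\eta$, any $L$ of these vectors form a block in $\Omega_\delta$.

By exchangeability, the first $L$ minimizers form such a block with probability bounded away from zero. Lemma 1(c) shows that the first term on the right of (5) tends to $\tilde D$. Letting $\delta\downarrow0$ and using (4) proves the claim for fixed $L$.

For uniformity, cut a block of length $L$ into blocks of length $L_0>\nu$ and a remainder. The cost in (2) and the sum of the cyclic costs of the short blocks differ only in the remainder and in the first $\nu$ slots of each short block. The supremum over $x$ of the cost of one slot has expectation $O(K)$. Thus

$$
|\tilde D_{N,L}(p)-\tilde D_{N,L_0}(p)|\le C_1\Big(\frac1{L_0}+\frac{L_0}L\Big), \tag{6}
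$$

with $C_1$ independent of $N$, $L$ and $L_0$. Use (6) for $L\ge L_0^2$, use the fixed-length result for the finitely many other lengths, and let $L_0\to\infty$. ∎

### C. Proof of Theorem 2

Let $N=Ln$, and divide the antennas into groups $a\in\mathbb Z_L$ of size $n$. Row $i$ now contains the samples $x_{i,a}[t]$ of the $i$th antenna of every group, so $d=L^2$. The overlap consists of $L\times L$ blocks $R_{aa'}$. Let $\Gamma$ shift the group index cyclically, and extend $p$ by zeros to $\mathbb Z_L$.

*Step 1: One tap per group.* Consider the types

$$
\Lambda^g(R)=\sum_ap_{a+g}\,T^{a+g}R_{aa}T^{-(a+g)},\qquad g\in\mathbb Z_L .
$$

They form the $\Gamma$-orbit of $\Lambda^0$. A user with label $g$ hears group $a$ only at delay $a+g$. The average of these types is

$$
\sum_lp_l\,T^l\Big(\frac1L\sum_aR_{aa}\Big)T^{-l},
$$

which is the type of a user in (2).

The powers $P_t$ are the diagonal entries of $\Pi S(x)$, so Lemma 3 applies to the constraint (3). It gives

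$$
KL\,\tilde D^\delta_{N,L}(p)\ge\mathsf M(\Omega';\Lambda^g)-o(n). \tag{7}
$$

For each block in $\Omega'$, the group powers $P_{a,t}=n^{-1}\sum_i|x_{i,a}[t]|^2$ are all within $\delta$ of a single envelope $P_t$ that satisfies (3).

*Step 2: Removing the delays.* Set $z^{(s)}_{i,a}=x_{i,a}[s-a]$. At time $s+g$, a user with label $g$ receives

$$
\sum_a\sqrt{p_{a+g}}\sum_ih_{i,a}\,z^{(s)}_{i,a}.
$$

The cost therefore splits into $L$ flat costs, one for each $z^{(s)}\in(\mathbb X^L)^n$. In each of them, the users have the scalar types

$$
\Theta_g(R)=\sum_ap_{a+g}R_{aa},
$$

where $R$ is now the $L\times L$ overlap of vectors $z$.

For $x\in\Omega'$, the number $\Theta_g(S(z^{(s)}))=\sum_ap_{a+g}P_{a,s-a}$ is within $\delta$ of $(p*P)_{s+g}$. So every $z^{(s)}$ lies in the set $\Omega''$ of vectors for which $\Theta_g(S(z))$ varies with $g$ by at most $3\delta$. Consequently,

$$
\mathsf M(\Omega';\Lambda^g)\ge L\,\mathsf M(\Omega'';\Theta_g). \tag{8}
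$$

*Step 3: Removing the variance profile.* The average of the $\Theta_g$ is $R\mapsto L^{-1}\mathrm{Tr}R$, which describes the iid flat channel with $N$ antennas. Lemma 2 gives

$$
\mathsf M(\Omega'';\Theta_g)\ge K\tilde D^{\rm flat}_N-C_0\delta^{1/3}n-o(n).
$$

Together with (7) and (8), this proves the theorem. ∎

## IV. Special Forms of Wideband LSE Precoders

### A. PSK, Constant Envelope and Peak Power Constraints

**Theorem 3.** *The optimal cost converges to the flat-fading value $\tilde D$ in each of the following cases.*

*(i) All points of $\mathbb X$ have the same modulus, and the channel is a tap model with any fixed profile $p$. In this case*

$$
\lim_{N\to\infty}\ \sup_{L>\nu}\ |\tilde D_{N,L}(p)-\tilde D|=0. \tag{9}
$$

*(ii) $\mathbb X$ is convex, and $L$ and $\Sigma$ are arbitrary and fixed. For a tap model with a fixed profile, (9) holds as well.*

*(iii) $\mathbb X$ is any compact set, $L$ is fixed and $\Sigma=I$.*

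**Proof.** Theorem 1 gives the upper bounds, and (6) reduces (9) to fixed $L$.

In case (i), the envelope $P$ is constant. In case (iii), $p$ is uniform on $\mathbb Z_L$, so $p*P$ is constant. In both cases (3) holds for every block and every $\delta$, and Theorem 2 gives the lower bound.

In case (ii), we may assume $\lambda>0$, since the costs are uniformly Lipschitz in $\lambda$. We use the notation of Section III-B. The minimizer $v$ is unique, and $\mathcal C(x)\ge\mathcal C(v)+\lambda\|x-v\|^2$ for admissible $x$. For a Hermitian $E$ with $\|E\|\le1$, let $\mathcal C_\tau$ be the minimum of $\mathcal C(x)+\tau N\,\mathrm{Tr}(ES(x))$. For $0<\tau\le\lambda/2$, the preceding inequality implies

$$
|\mathcal C_\tau-\mathcal C_0-\tau N\,\mathrm{Tr}(ES(v))|\le2\tau^2\|v\|^2/\lambda .
$$

Both minima have variance $O(N)$, by the proof of Lemma 1(a). Taking $\tau=N^{-1/4}$ shows that $S(v)-\mathbb ES(v)\to0$ in probability.

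The law of $v$ is shift invariant, so $\mathbb ES(v)$ is circulant. Hence $v\in\Omega_\delta$ with probability tending to one. Lemma 1(c) and (5) give $\tilde D_N(I)\le\tilde D_N(\Sigma)+o(1)$, and case (iii) completes the proof. ∎

**Corollary 1.** *In the cases of Theorem 3, the distortion has the same limit as in flat fading at $\lambda=0$, and at every $\lambda>0$ where $\tilde D$ is differentiable in $\lambda$. This covers all $\lambda$ in case (i), and all but countably many otherwise.*

**Proof.** At $\lambda=0$, the distortion equals the cost. The cost is concave in $\lambda$, with supergradient $\mathbb E\|v\|^2/(KL)$ for any minimizer $v$. Supergradients converge wherever the limit is differentiable. In case (i), the limit is affine in $\lambda$. ∎

For $M$-PSK and constant envelope signals, the asymptotic number of antennas per user needed for a given distortion is therefore independent of the delay profile. The same is true of the rate bound in [1, Lemma 1], apart from the cyclic prefix overhead.

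### B. On–off Signals on Antennas

The assumptions in Theorem 3 cannot be dropped.

**Theorem 4.** *Let $\mathbb X=\{0,1\}$. For every $\epsilon>0$, there are $\alpha,\gamma,\lambda>0$, a length $L$ and a profile $p$ such that*

$$
\tilde D\ge\gamma/2\qquad\text{and}\qquad\limsup_N\tilde D_{N,L}(p)\le\epsilon\gamma .
$$

**Proof.** See Appendix C.

In this example the desired signal is weak. Over a flat channel, many antennas must be switched on merely to cancel the interference that they create. Over a channel with one strong tap and many weak echoes, the transmitter pays this overhead in a single slot, and the echoes of that burst serve all the other slots. The two channels have the same limiting eigenvalue distribution.

## V. Conclusions

For Rayleigh fading that is iid across antennas and users, the flat-fading optimum is asymptotically achievable over every fixed frequency-selective model. With independent sample-spaced taps, it is the exact limit for PSK, constant envelope and peak-limited signals, whatever the block length. In that model, multipath can be exploited only by varying the transmit power over time. For on–off signals the resulting gain has no universal bound, so the eigenvalues do not determine the performance of an LSE precoder.

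Our results do not cover delay spreads comparable to $N$. The converse for nonconvex sets under correlated taps also remains open.

## Appendix A: Proof of Lemma 2

We first prove a comparison at positive temperature. Let $\Omega$ be finite, with $S(x)=S$ for all $x\in\Omega$, and let $\beta\ge1$. Let $J$ be a centered real Gaussian field on $\Omega$, independent of the users, with variance at most $bn$. Put

$$
f=J-\beta\mathcal C,\qquad \mathcal Z=\sum_{x\in\Omega}e^{f(x)},\qquad F=\mathbb E\log\mathcal Z .
$$

Brackets $\langle\cdot\rangle$ denote averages over independent samples from $e^f/\mathcal Z$. Adding a user changes $\log\mathcal Z$ by

$$
\log\langle e^{-\beta\ell}\rangle\in[-\beta\langle\ell\rangle,\,0]. \tag{10}
$$

In Lemma 4 and its proof, the constants $C,c>0$ depend only on $b$ and $\beta$.

**Lemma 4.** *Let the pairs $(\Lambda_k,\omega_k)$ be independent and finitely valued, and put $\bar\Lambda_k=\mathbb E[\Lambda_k\mid\omega_k]$. If $\|\Lambda_k(S)-\bar\Lambda_k(S)\|\le\delta\le1$ almost surely for all $k$, then*

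$$
F(\Lambda)\le F(\bar\Lambda)+C_0\beta^2\delta n+Cn^{1-c}.
$$

The proof shows that, after a small regularization, the contribution of one user is a concave function of its type when $\Lambda(S)$ is held fixed.

### Step 1: A concave functional

Take exponents $0<m_1<\dots<m_r\le5$ and a path of $d'\times d'$ matrices $0\le q_0\le\dots\le q_r$, with increments $\Delta_j=q_j-q_{j-1}$. Let $w_0\sim\mathcal{CN}(0,q_0+\gamma I)$ and $w_j\sim\mathcal{CN}(0,\Delta_j)$. Define

$$
v_r(y)=-\beta\|y\|^2,\qquad v_{j-1}(y)=\frac1{m_j}\log\mathbb E\,e^{m_jv_j(y+w_j)},\qquad\mathcal E(q)=\mathbb E\,v_0(w_0). \tag{11}
$$

Put $A_r=I/\beta$ and $A_{j-1}=A_j+m_jΔ_j$. Gaussian integration gives an expression of Crisanti–Sommers form:

$$
\mathcal E(q)=-\mathrm{Tr}\big[(q_0+\gamma I)A_0^{-1}\big]-\sum_{j=1}^r\frac1{m_j}\log\frac{\det A_{j-1}}{\det A_j}.
$$

The $j$th summand equals $\int_0^1\mathrm{Tr}[(A_j+sm_j\Delta_j)^{-1}\Delta_j]\,ds$, and all $A_j\ge I/\beta$. Hence, when $\mathrm{Tr}\,q_r\le C_0$, each of the following operations changes $\mathcal E$ by at most $C_0\beta^2\delta$, uniformly in $r$:

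- increasing every exponent by $\delta$;
- adding to $q_r$ a matrix between $0$ and $2\delta I$.

We claim that *$\mathcal E$ is concave on paths with a common endpoint $q_r$*. Introduce $0<m_0<m_1$ and $A_{-1}=A_0+m_0(q_0+\gamma I)$. Then $\mathcal E$ is the limit, as $m_0\downarrow0$, of

$$
-\frac{\log\det A_{-1}}{m_0}+\sum_{j=0}^{r-1}\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)\log\det A_j+\frac{\log\det A_r}{m_r}. \tag{12}
$$

Move along a segment of paths with direction $(\dot q_j)$, where $\dot q_r=0$, and set $\dot q_{-1}=0$. With $\dot\Delta_j=\dot q_j-\dot q_{j-1}$, we have $\dot A_{j-1}=\sum_{i\ge j}m_i\dot\Delta_i$.

Use the inner product $[a,a']=\mathrm{Tr}(A_{-1}^{-1}aA_{-1}^{-1}a')$ on Hermitian matrices. Since $A_j\le A_{-1}$,

$$
(\log\det A_j)''=-\mathrm{Tr}(A_j^{-1}\dot A_jA_j^{-1}\dot A_j)\le-[\dot A_j,\dot A_j],
$$

with equality for $j=-1$. The second derivative of (12) is therefore at most

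$$
\sum_{j=0}^r\frac{[\dot A_{j-1},\dot A_{j-1}]-[\dot A_j,\dot A_j]}{m_j}
=\sum_{i,j=0}^rm_{\max(i,j)}[\dot\Delta_i,\dot\Delta_j]
=-\sum_{k=0}^{r-1}(m_{k+1}-m_k)[\dot q_k,\dot q_k]\le0 .
$$

This proves the claim.

### Step 2: Regularization

Let $r=\lceil n^{1/400}\rceil$ and $\varepsilon=1/r$. We may assume that $r\ge4$. Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ intervals of equal length $h$.

To each interval $\mathcal I$, attach a Hermitian $d\times d$ matrix $\theta_{\mathcal I}$. Its coordinates in an orthonormal basis range over $[-1/(rd),1/(rd)]$. We write $\mathrm{Av}$ for the uniform average over all these coordinates. For $t\in\mathcal I$, let $M(t)$ multiply each row by $(t+2/r)I+\theta_{\mathcal I}$. Then

$$
t+1/r\le M(t)\le t+3/r. \tag{13}
$$

Regard configurations as real vectors, and solve

$$
\partial_t\Phi+\frac\varepsilon2\big(\mathrm{Tr}\,\nabla^2\Phi+\nabla\Phi\cdot M\nabla\Phi\big)=0,\qquad
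\Phi(1,z)=\log\sum_{x\in\Omega}e^{f(x)+z\cdot x}. \tag{14}
$$

The terminal condition has bounded derivatives of every positive order. As for the usual Parisi equation, Duhamel iteration and the maximum principle for $\nabla\Phi$ give a unique solution with the same property. It depends smoothly on $\theta$. Define

$$
F_\theta=r\log\mathbb E\,e^{\Phi(0,0)/r}.
$$

We use the following probability law, with expectation $\tilde{\mathbb E}$:

1. Draw $f$ from its law tilted by $e^{\Phi(0,0)/r}$.
2. Run $dZ_t=\varepsilon M\nabla\Phi(t,Z_t)\,dt+\sqrt\varepsilon\,dB_t$ from $Z_0=0$, where $B$ is a standard Brownian motion.
3. Draw $x$ with probability proportional to $e^{f(x)+Z_1\cdot x}$.

Let $\tilde{\mathbb E}_t$ condition on $f$ and the path up to time $t$, and let $\mathrm{Cov}_t$ be the conditional covariance of $x$. Put $\mu_t=\nabla\Phi(t,Z_t)$ and $G_t=\nabla^2\Phi(t,Z_t)$. Differentiating (14) and applying Itô's formula gives $d\mu_t=\sqrt\varepsilon\,G_t\,dB_t$, $\mu_t=\tilde{\mathbb E}_tx$, and

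$$
G_t=\tilde{\mathbb E}_t\Big[G_1+\varepsilon\int_t^1G_sM(s)G_s\,ds\Big],\qquad
\mathrm{Cov}_t=\tilde{\mathbb E}_t\Big[G_1+\varepsilon\int_t^1G_s^2\,ds\Big].
$$

Thus $\mathrm{Cov}_t/r\le G_t\le4\,\mathrm{Cov}_t$. Since $\varepsilon\int_0^1\tilde{\mathbb E}\|G_t\|^2dt\le bn$, we obtain

$$
\int_0^1\tilde{\mathbb E}\|\mathrm{Cov}_t\|^2dt\le br^3n. \tag{15}
$$

The bounds on $G_t$ hold from any starting point, so (14) gives $0\le\Phi(0,0)-\log\mathcal Z\le Cn/r$.

Next, reveal $J$ and then the users one at a time. We use (10) and the inequality

$$
\log\mathbb E\,e^{X}\le\mathbb EX+\tfrac12\mathbb EX^2\qquad(X\le0). \tag{16}
$$

They show that the martingale increment $D_k$ of $\log\mathcal Z$ due to user $k$ satisfies $\mathbb E[e^{D_k/r}\mid\text{past}]\le e^{C/r^2}$. Gaussian concentration bounds the corresponding factor for $J$ by $e^{Cn/r^2}$. Hence

$$
F\le F_\theta\le F+Cn/r. \tag{17}
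$$

### Step 3: Concentration of the overlap

Let $Q_t=R(\mu_t,\mu_t)$. Fix one coordinate of $\theta$, belonging to an interval $\mathcal I$ and a basis matrix $E$. Denote derivatives in this coordinate by primes, and put $\Psi=\Phi'$. If $\mathcal L$ is the space–time generator of $Z$, then

$$
\mathcal L\Psi=-\tfrac\varepsilon2\,\nabla\Phi\cdot M'\nabla\Phi,\qquad
\mathcal L\Phi''=-\varepsilon\,\nabla\Psi\cdot M\nabla\Psi-2\varepsilon\,\nabla\Phi\cdot M'\nabla\Psi,
$$

with zero terminal values. The first equation gives

$$
\Xi:=\frac{\varepsilon n}2\int_{\mathcal I}\mathrm{Tr}(EQ_t)\,dt=\Psi(0,0)+\sqrt\varepsilon\int_0^1\nabla\Psi\cdot dB .
$$

In the second equation, use $M\ge1/r$ and $2\|\nabla\Phi\|\|\nabla\Psi\|\le\|\nabla\Psi\|^2/(2r)+2rbn$. This yields

$$
\Phi''(0,0)\ge\frac{\mathrm{Var}(\Xi\mid f)}{2r}-2bn .
$$

Under the tilted law, $F_\theta'=\tilde{\mathbb E}\,\Xi$ and $F_\theta''=\tilde{\mathbb E}\,\Phi''(0,0)+\mathrm{Var}(\Psi(0,0))/r$. Therefore

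$$
|F_\theta'|\le\frac{bn}{2r},\qquad F_\theta''\ge\frac{\mathrm{Var}\,\Xi}{2r}-2bn .
$$

Integrating over the coordinate gives $\mathrm{Av}\,\mathrm{Var}\,\Xi\le Crn$. So the time average $Q_{\mathcal I}$ of $Q_t$ over $\mathcal I$ satisfies

$$
\mathrm{Av}\,\tilde{\mathbb E}\|Q_{\mathcal I}-\tilde{\mathbb E}Q_{\mathcal I}\|\le\frac{Cr^{3/2}}{h\sqrt n}.
$$

Also $\|Q_t-Q_s\|\le C\|\mu_t-\mu_s\|/\sqrt n$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality then give

$$
\sum_{\mathcal I}\int_{\mathcal I}\tilde{\mathbb E}\|Q_t-Q_{\mathcal I}\|\,dt\le C\sqrt h .
$$

Define

$$
\eta(t)=\tilde{\mathbb E}\|Q_t-\tilde{\mathbb E}Q_t\|+\big(n^{-2}\,\tilde{\mathbb E}\|\mathrm{Cov}_t\|^2\big)^{1/4},\qquad\eta_*=r\int_0^1\eta(t)\,dt .
$$

The last two estimates and (15) show that

$$
\mathrm{Av}\,\eta_*\le Cr^3n^{-1/6}. \tag{18}
$$

For each $\theta$ and $0\le j<r$, choose a deterministic time $t_j\in[j/r,(j+1)/r)$ with $\eta(t_j)\le\eta_*$, and set $t_r=1$. Write $\mu^j=\mu_{t_j}$ for $j<r$ and $\mu^r=x$. Since this is a martingale, the matrices $\bar Q_j=\tilde{\mathbb E}R(\mu^j,\mu^j)$ increase to $\bar Q_r=S$.

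### Step 4: The contribution of one user

Add an independent user with a possibly random type $\Lambda$. Let $F_\theta^+$ be the new regularized free energy. We show that, with the exponents $m_j=j/r$,

$$
\big|F_\theta^+-F_\theta-\mathbb E\,\mathcal E(\Lambda\bar Q)\big|\le Cr^{-c}+Cr^{13}\eta_*^{1/4}. \tag{19}
$$

Here $\Lambda\bar Q$ is the path $(\Lambda(\bar Q_j))_j$, and $\bar Q$ does not depend on the new user.

*Reduction to a recursion.* Let $\tilde{\mathbb E}$ also average over the new user. Let $\tilde{\mathbb E}_j$ condition on that user, on $f$, and on the path up to $t_j$. Set

$$
U_r=-\beta\ell(x),\qquad U_{j-1}=\frac1{m_j}\log\tilde{\mathbb E}_{j-1}e^{m_jU_j}. \tag{20}
$$

Let $U^-$ use the exponents $j/r$, and let $U^+$ use $(j+4)/r$.

If $\Phi+V$ solves (14) with the user added, then $V(1,Z_1)$ is the logarithm of the conditional mean of $e^{-\beta\ell(x)}$. Moreover, $e^{mV(t,Z_t)}$ has drift

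$$
\tfrac12\varepsilon m\,e^{mV}\,\nabla V\cdot(m-M)\nabla V .
$$

By (13), we have $j/r\le M\le(j+4)/r$ on $[t_{j-1},t_j]$, and $0\le M\le4/r$ on $[0,t_0]$. Backward induction, with Jensen's inequality for the final draw of $x$, gives $U_0^-\le V(t_0,Z_{t_0})\le U_0^+$. Since $F_\theta^+-F_\theta=r\log\tilde{\mathbb E}e^{V(0,0)/r}$, it follows that

$$
\tilde{\mathbb E}U_0^-\le F_\theta^+-F_\theta\le\frac r4\log\tilde{\mathbb E}\,e^{4U_0^+/r}\le\tilde{\mathbb E}U_0^++\frac Cr .
$$

The last inequality uses (16) and $-\beta\tilde{\mathbb E}_0\ell\le U_0^+\le0$. By Step 1, the two sets of exponents give values of $\mathcal E$ within $C/r$ of each other. It therefore suffices to compare (20) with (11) for either set of exponents, with $q=\Lambda\bar Q$.

*Truncation.* Run the recursion (20) from a level $k$ with two terminal variables $X_k$ and $X_k'$. Jensen's inequality at each level gives

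$$
X_0-X_0'\le\tilde{\mathbb E}_0[\rho\,(X_k-X_k')],\qquad\rho=\prod_{j=1}^ke^{m_j(X_j-X_{j-1})}.
$$

If $-\log r\le X_k\le0$, summation by parts shows that $\log\rho\le m_k(X_k+\log r)$. In particular, $\rho\le r^5$ everywhere, and $\rho\le1$ where $X_k=-\log r$.

Replacing $U_r$ by $\max(U_r,-\log r)$ thus changes $\tilde{\mathbb E}U_0$ by at most

$$
\tilde{\mathbb E}(\beta\ell(x)-\log r)_+\le Cr^{-c}.
$$

This bound holds because, given $x$ and $\Lambda$, the loss is the squared norm of a Gaussian vector with bounded covariance. The same argument applies to (11). We truncate both recursions from now on. Each $v_j$ then takes values in $[-\log r,0]$ and is $C\sqrt{\log r}$-Lipschitz.

*Gaussian replacement.* Put $y_j=Y(\mu^j)-\sqrt\gamma\,u$ and

$$
e_j=\frac1{m_j}\log\tilde{\mathbb E}_{j-1}e^{m_jv_j(y_j)}-v_{j-1}(y_{j-1}).
$$

Compare the recursions started from $v_j(y_j)$ at successive levels $j$. The bound $\rho\le r^5$ gives

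$$
\tilde{\mathbb E}|U_0-v_0(y_0)|\le r^5\sum_{j=1}^r\tilde{\mathbb E}|e_j|. \tag{21}
$$

We bound $e_j$ by the two-copy argument for random projections [17]. Let $\zeta,\zeta'$ be conditionally independent copies of $\mu^j-\mu^{j-1}$. They are centered, with conditional covariance at most $\mathrm{Cov}_{t_{j-1}}$. Hence $R(\mu^{j-1},\zeta)$ and $R(\zeta,\zeta')$ have conditional second moments at most $C\|\mathrm{Cov}_{t_{j-1}}\|/n$. Their expected norms are thus at most $C\eta_*$. Expanding $R(\mu^j,\mu^j)$ shows that the same holds for $R(\zeta,\zeta)-(\bar Q_j-\bar Q_{j-1})$.

Given $\Lambda$, $\mu^{j-1}$, $\zeta$ and $\zeta'$, the vector $(y_{j-1},Y(\zeta),Y(\zeta'))$ is centered circular Gaussian. Its covariance is within expected distance $C\eta_*$ of

$$
\mathrm{diag}(q_{j-1}+\gamma I,\ \Delta_j,\ \Delta_j). \tag{22}
$$

Let $\varphi=e^{m_jv_j}$ and $\bar\varphi=e^{m_jv_{j-1}}$. The function

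$$
(y,w,w')\mapsto\big(\varphi(y+w)-\bar\varphi(y)\big)\big(\varphi(y+w')-\bar\varphi(y)\big)
$$

is $C\sqrt{\log r}$-Lipschitz and has mean zero under the covariance (22). The matrix square root is $\frac12$-Hölder continuous, so coupling the two Gaussian vectors gives

$$
\tilde{\mathbb E}\big(\tilde{\mathbb E}_{j-1}\varphi(y_j)-\bar\varphi(y_{j-1})\big)^2\le C\sqrt{\eta_*\log r}.
$$

Since $\varphi,\bar\varphi\ge r^{-5}$ and $m_j\ge1/r$, we obtain $\tilde{\mathbb E}|e_j|\le Cr^7\eta_*^{1/4}$. The same coupling replaces $y_0$ by $w_0$ at a smaller cost. Substitution in (21) proves (19).

### Step 5: Proof of Lemma 4

Change the users' types one at a time. Apply (19) to the system without user $k$, once with $\Lambda_k$ and once with $\bar\Lambda_k$. The path $\bar Q$ is the same in both cases.

Given $\omega_k$, raise the endpoints of all the paths $\Lambda_k\bar Q$ and $\bar\Lambda_k\bar Q$ to $\bar\Lambda_k(S)+\delta I$. Step 1 and conditional Jensen's inequality then give

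$$
\mathbb E\,\mathcal E(\Lambda_k\bar Q)\le\mathbb E\,\mathcal E(\bar\Lambda_k\bar Q)+C_0\beta^2\delta .
$$

By (18), the average of the error in (19) is at most $Cr^{-c}+Cr^{14}n^{-1/24}$. This is at most $Cn^{-c}$ with a smaller $c$. Summing over $k$, averaging over $\theta$ and using (17) proves Lemma 4. ∎

### Step 6: Proof of Lemma 2

We may assume that $\delta$ is small, since $\mathsf M\le C_0n$ for nonempty $\Omega$. Round all entries to a $\delta$-net of $\mathbb X$ with at most $C_0\delta^{-2}$ points. Call the empirical distribution of the rows the *composition* of a configuration. The rounded set is a union of composition classes.

Among the compositions that occur, choose an $\ell_1$ $\delta$-net whose size is bounded in $n$. Every rounded configuration can be moved into a chosen class by changing at most $\delta n$ rows. By Lemma 1, for either ensemble, $\mathsf M(\Omega)$ is within $C_0\sqrt\delta\,n+o(n)$ of the smallest value of $\mathsf M$ among the chosen classes.

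On each class, $S(x)$ is constant, and Lemma 4 applies with $J=0$ and $C_0\delta$ in place of $\delta$. Moreover,

$$
0\le\mathsf M+F/\beta\le C_0\,n\log(1/\delta)/\beta .
$$

Taking $\beta=\delta^{-1/2}$ gives a total error of $C_0\sqrt\delta\log(1/\delta)\,n+o(n)$, which proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Let $\pi$ be a finitely supported, $\Gamma$-invariant distribution on $\mathbb X^d$ with rational weights. Let $\Omega_n$ be its composition class, with $n$ running over the multiples of a common denominator. Its self-overlap is invariant. We may take $K=\lfloor\kappa n\rfloor$.

**Lemma 5.** *The sequences $\mathsf M(\Omega_n;\Lambda^g)/n$ and $\mathsf M(\Omega_n;\Lambda\Pi)/n$ converge to the same limit.*

**Proof.** Fix $\beta\ge1$ and $a\in(0,1]$, on which constants may now depend. We need two facts about Gaussian fields.

First, let $W_{ij}$ be iid $\mathcal{CN}(0,1)$. The field $\sqrt{2/n}\,\Re\sum_{i,j}W_{ij}\,x_i^\dagger g\tilde x_j$ has covariance

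$$
n\,R(x,x')\cdot R(\tilde x,\tilde x')^g .
$$

Nonnegative combinations of these kernels are therefore covariances.

Second, if the covariance of $J$ varies while its variance stays fixed, Gaussian integration by parts gives

$$
dF=-\tfrac12\,\mathbb E\big\langle d\,\mathrm{Cov}(J(x),J(x'))\big\rangle. \tag{23}
$$

Let $J$ have covariance $an\,\xi(R)$, where $\xi(R)=\|R\|^2+\|\Pi R\|^2$. For $s\in[0,1]$, let $F_n(s)$ be the free energy on $\Omega_n$ when $\lfloor sK\rfloor$ users have type $\Lambda\Pi$ and the others have types $\Lambda^g$.

*Step 1: Convergence.* Let $n=n_1+n_2$ with $\frac12\le n_1/n_2\le2$. Restrict $\Omega_n$ to $\Omega_{n_1}\times\Omega_{n_2}$, where

$$
R=\frac{n_1}nR_1+\frac{n_2}nR_2 .
$$

By the convexity of $\xi$ and (23), replacing $J$ with independent fields on the two parts does not increase $F$.

Next, attach each user to part $i$ alone, with probability $n_i/n$. Averaging over this choice restores the user's original type, and both choices give the same received covariance. Lemma 4 thus applies with $\delta=0$, after the rows of the two parts are embedded in complementary subspaces of $\mathbb C^{2d}$.

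The numbers of users in the parts have fluctuations of order $\sqrt n$, whose effect is bounded by (10). Hence

$$
F_n(s)\ge F_{n_1}(s)+F_{n_2}(s)-Cn^{1-c}.
$$

We now use the theorem of de Bruijn and Erdős [18, Theorem 23]. It states that $z_n/n$ has a limit in $[-\infty,\infty)$ if $z_{n+m}\le z_n+z_m+\phi(n+m)$ whenever $n/2\le m\le2n$, where $\phi$ is positive and increasing with $\int_1^\infty\phi(t)t^{-2}dt<\infty$.

The bounded sequence $F_n(s)/n$ therefore converges. The convergence is uniform in $s$, since (10) gives $|F_n(s)-F_n(s')|\le C(n|s-s'|+1)$.

*Step 2: The overlaps are invariant.* On $\Omega_n\times\Omega_n$, give each half its own independent users, as in $F_n(s)$. For $\tau\in[0,1]$, let $G_s(\tau)$ be the free energy with a field of covariance

$$
an\Big(\|R_1\|^2+\|R_2\|^2-\frac\tau2\|R_1-R_2\|^2+\frac12\|\Pi(R_1+R_2)\|^2\Big). \tag{24}
$$

This field is a sum of three independent fields:

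- one of covariance $an(\|R_1\|^2+\|R_2\|^2)$, with amplitude $\sqrt{1-\tau/2}$;
- one of covariance $an\,R_1\cdot R_2$, with amplitude $\sqrt{\tau+1/|\Gamma|}$;
- one that does not depend on $\tau$.

At $\tau=0$, the covariance (24) is at most $an(\xi(R_1)+\xi(R_2))$. At $\tau=1$, it is the covariance of the system of size $2n$. All the variances agree. By (23) and the argument of Step 1,

$$
2F_n(s)\le G_s(0)\le G_s(\tau)\le G_s(1)\le F_{2n}(s)+Cn^{1-c}=2F_n(s)+o(n). \tag{25}
$$

The free energy is convex in the two amplitudes, and its gradient is $O(n)$ by Gaussian integration by parts. Both amplitudes are smooth on $[0,1]$, because of the term $1/|\Gamma|$. Consequently,

$$
G_s(\tau)\ge G_s(0)+\tau G_s'(0)-Cn\tau^2,\qquad G_s'(0)=\frac{an}4\,\mathbb E\langle\|R_1-R_2\|^2\rangle,
$$

where the brackets refer to $\tau=0$. Combine this with (25), and let $n\to\infty$ and then $\tau\downarrow0$. We obtain $\mathbb E\langle\|R_1-R_2\|^2\rangle\to0$.

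At $\tau=0$, the law of the system is unchanged when $g\in\Gamma$ acts on all rows of the second half alone. Hence $\mathbb E\langle\|R_1-R_2^g\|^2\rangle\to0$ for every $g$. Averaging over $g$ shows that

$$
\mathbb E\langle\|R_i-\Pi R_i\|^2\rangle\to0,\qquad i=1,2. \tag{26}
$$

This is uniform in $s$. It also holds if a bounded number of users of either kind are added or removed, since that preserves the invariance and changes $G_s$ by $O(1)$.

*Step 3: Exchanging the users.* In the doubled system at $\tau=0$, change the users from $\Lambda^g$ to $\Lambda\Pi$ one at a time, alternating between the halves. A user contributes $\mathbb E\log\langle e^{-\beta\ell}\rangle$, where the brackets refer to the system without it.

By (10), truncating the logarithm below at $-B$ costs at most $Ce^{-cB}$. The truncated logarithm is a uniform limit of polynomials on $[0,1]$. It thus suffices to compare the moments $\mathbb E\langle e^{-\beta\ell}\rangle^j$ for fixed $j$.

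Each such moment is the mean of a continuous function of the joint covariance of $Y$ at $j$ samples, and these covariances are bounded. For the two types, the diagonal blocks coincide. The off-diagonal blocks differ by $\Lambda^g(R_i-\Pi R_i)$, which tends to zero by (26).

Every exchange therefore costs $o(1)$, uniformly, and $G_0(0)-G_1(0)=o(n)$. By (25), $F_n(0)-F_n(1)=o(n)$.

Finally, $F_n(0)$ and $F_n(1)$ differ from $-\beta$ times the corresponding values of $\mathsf M$ by $O(n)$, with a constant independent of $\beta$. Letting $\beta\to\infty$ proves Lemma 5. ∎

**Proof of Lemma 3.** Round the entries to an $\eta$-net of $\mathbb X$, with $\eta$ small compared with $\delta$. Consider the rounded version of $\{x:\Pi S(x)\in\mathcal S\}$, with users of type $\Lambda\Pi$.

Both this set and the law of the cost are unchanged when a separate element of $\Gamma$ is applied to each row, because this operation preserves $\Pi R(x,x')$. Apply independent uniform elements. By the law of large numbers, with probability tending to one, some minimizer has a composition within $\eta$ of an invariant distribution.

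Choose a finite $\eta$-net of the invariant distributions, with rational weights. Keep those of its members that are within $2\eta$ of a composition occurring in the rounded set. Their self-overlaps are within $C_0\eta\le\delta$ of $\mathcal S$.

By Lemma 1, for one of the corresponding classes, $\mathsf M(\,\cdot\,;\Lambda\Pi)$ exceeds the right side of Lemma 3 by at most $C_0\sqrt\eta\,n+o(n)$. Apply Lemma 5 to these finitely many classes and let $\eta\downarrow0$. This proves the inequality.

For the last assertion, take $\Gamma$ trivial. The same approximation puts $\mathsf M((\mathbb X^d)^n;\Lambda)/n$ within $C_0\sqrt\eta+o(1)$ of the minimum of finitely many convergent sequences. Since $\eta$ is arbitrary, the sequence converges. ∎

## Appendix C: Proof of Theorem 4

Fix $\sigma\ge\max(2,5/\epsilon)$ and put $\vartheta=e^{-4\sigma^2}$. Choose $L\ge2$ with $\sqrt{2\sigma/L}\le\vartheta/\sigma$. The ratio $\alpha$ will be large, depending on $\sigma$ and $L$. For a standard real Gaussian variable $z$, set

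$$
\tau=\sqrt{\log\alpha},\qquad A=\tfrac12\big(\mathbb E[z\mid z>\tau]\big)^2,\qquad\omega=\frac1{\alpha A},\qquad\gamma=\vartheta\omega,\qquad\lambda=\frac{\vartheta}{\alpha\sigma^2}.
$$

Note that $A\sim\frac12\log\alpha$. We say that a binary vector has *activity* $s$ if it has $s\omega N$ ones. Its penalty per user tends to $s\gamma/\sigma^2$.

*The flat channel.* Vectors with $s>\sigma^2$ cost more than $\gamma/2$ through the penalty alone. For a given $s\le\sigma^2$, and for large $\alpha$ and $N$, the number of vectors is at most

$$
\Big(\frac e{s\omega}\Big)^{s\omega N}\le e^{K(3s+0.01)}.
$$

For each vector, the residual has iid $\mathcal{CN}(0,(s+\vartheta)\omega)$ entries. By Chernoff's bound, its squared norm is at most $K\gamma/2$ with probability at most $e^{-K\psi(y)}$, where

$$
\psi(y)=y-1-\log y,\qquad y=\frac{\vartheta}{2(s+\vartheta)}\le\frac12 .
$$

There are two ranges of activity.

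- If $s\le0.05$, then $\psi(y)\ge\psi(\frac12)>0.19>3s+0.02$.
- If $0.05<s\le\sigma^2$, then $\psi(y)\ge4\sigma^2-1-\log10>3s+0.02$.

A union bound over the vectors and the at most $N+1$ activities gives $\tilde D\ge\gamma/2$.

*A selection rule.* Let $G$ be a $K'\times N/2$ matrix with iid $\mathcal{CN}(0,v/N)$ entries and columns $g_i$, where $K'/K$ is fixed. Let $w$ be an independent target with $\|w\|^2/K\to vs^2\omega$ in probability.

The scores $z_i=\sqrt{2N/v}\,\Re(w^\dagger g_i)/\|w\|$ are iid standard Gaussian. Switch on the first $\lfloor s\omega N\rfloor$ antennas with $z_i>\tau$. For fixed $s$ and large $\alpha$, enough such antennas exist with probability tending to one, since $\Pr(z>\tau)=\alpha^{-1/2+o(1)}$.

The real component of $Gx$ along $w$ is positive, and its square is asymptotic to

$$
vs^2\omega^2AN\sim vs^2\omega K\sim\|w\|^2 .
$$

The remaining components of the columns are independent of the selection. Therefore

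$$
\|Gx-w\|^2/K'\to vs\omega\quad\text{in probability}. \tag{27}
$$

*The multipath channel.* Put $s_1=\sigma L$, and choose the profile

$$
p_1=\dots=p_{L-1}=\eta:=\frac{(L-1)\vartheta}{s_1^2},\qquad p_0=1-(L-1)\eta\ge\tfrac12 .
$$

We transmit only in slot $0$.

On the first half of the array, apply the selection rule to the stacked taps $G_1,\dots,G_{L-1}$, with target $\sqrt\gamma\,(u[1],\dots,u[L-1])$. The required activity is $s_1$. Call the resulting vector $x'$.

On the second half, apply the rule to $G_0$, with target $\sqrt\gamma\,u[0]-G_0x'$. The vector $x'$ is independent of $G_0$ and $u[0]$, so the required activity is

$$
s_2=\sqrt{s_1+\vartheta/p_0}\le\sqrt{2s_1}\le s_1 .
$$

This second selection is independent of the weak taps of the second half. It thus adds independent Gaussian interference of variance $\eta s_2\omega+o(1)$ in slots $1,\dots,L-1$.

By (27), the cost per user and slot converges in probability to

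$$
\frac\omega L\Big[(L-1)\eta(s_1+s_2)+p_0s_2+\frac{\vartheta}{\sigma^2}(s_1+s_2)\Big]
\le\omega\Big[\frac{4\vartheta}\sigma+\sqrt{\frac{2\sigma}L}\Big]\le\frac{5\gamma}\sigma\le\epsilon\gamma .
$$

The variance bound of Lemma 1(a) transfers this estimate to the expected minimum. ∎
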